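# Universal Proximal Gradient Methods without Adaptivity: Fixed Schedules and Their Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal first-order methods attain the optimal rates of several problem classes by adapting their step sizes to the observed gradients. We determine when this adaptivity is needed.

On a bounded domain it is not. One predetermined schedule for the accelerated proximal gradient method, which uses no problem parameter, attains the optimal dependence on the number $T$ of gradient calls for nonconvex smooth, convex nonsmooth, and convex smooth stochastic problems. Its only loss is polylogarithmic in the parameters. For nonsmooth and stochastic convex problems we characterize this loss by a Kraft inequality.

The picture reverses when the error is measured against the initial distance to a solution. We prove that no method that treats coordinates separately can then be universal. This covers all fixed-coefficient methods as well as diagonal AdaGrad and Adam. For example, on unconstrained convex problems, a dimension-free $O(1/T)$ rate for smooth objectives rules out any dimension-free convergence for Lipschitz objectives. For Lipschitz and for stochastic problems we determine the entire trade-off up to constant factors.

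## 1 Introduction

We consider composite problems
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\tag{1.1}$$
where $h$ is proper, closed and convex, and $f$ is accessed through stochastic gradients with variance at most $\sigma^2$. The basic tool is the proximal gradient step
$$x_{k+1}=\operatorname{prox}_{\eta_kh}(x_k-\eta_kg_k).\tag{PG}$$
With tuned step sizes, PG and its accelerated form [17] give the optimal rates for nonconvex smooth, convex nonsmooth, and convex smooth $f$. The tuned step sizes of different classes differ by powers of the budget $T$.

*Universal* methods cover several classes without retuning. They do so by line search [21] or by accumulating norms of observed quantities [12, 15, 18, 22]. Recently, Wang and Yurtsever [25] accumulated gradient mapping norms. They obtained one method for all three classes, and an accelerated variant for the convex classes that needs the diameter. Like most work in this area, their convex analysis assumes bounded iterates, which holds when $\operatorname{dom}h$ is bounded.

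This literature starts from the premise that step sizes fixed in advance can serve only one class. That is true of the textbook choices. To our knowledge, it has not been established for general schedules with momentum and restarts. We therefore ask:

*Does universality require adaptivity? If so, adaptivity of what kind, and how much does it gain?*

### 1.1 Our Contributions

The answer depends on whether the bounds are stated in the diameter $R$ of $\operatorname{dom}h$ or in the initial distance $D$ to a solution.

- **Bounds in the diameter need no adaptivity.** Algorithm 1 follows a schedule that depends only on $T$. It attains the optimal rates of all three classes with unit batch size, with acceleration, and without factors of $\log T$ (Table 1). It does not use $R$.

- **The remaining loss obeys a Kraft inequality.** For nonsmooth or noisy convex problems, a fixed-schedule PG method can meet several guarantees at different scales if and only if its budget covers the sum of their oracle complexities, up to constants (Theorems 2 and 3). In particular, a Lipschitz constant known only within a factor $\rho$ costs $\Theta(\sqrt{\log\rho})$.

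- **Bounds in the initial distance need coupling between coordinates.** Let a method update each coordinate from the history of that coordinate alone, by any rule. Let $\epsilon_*$ be the optimal error on a class with Hölder exponent $\nu$. If the method has error $\lesssim\epsilon_*/s$ on a smoother class, then on the first class it has error $\gtrsim s^{1+\nu}\epsilon_*$, for $s$ up to the order of $\min\{R/D,\sqrt d\}$ (Theorem 4). The same holds for two noise levels. A two-stage fixed schedule matches this bound for Lipschitz and noisy problems, and for every $\nu$ at the largest $s$ (Theorem 5).

**Table 1.** Dependence on $T$ with unit batch size. Problem parameters and their logarithms are suppressed. In the first row, [25] bounds an average of squared gradient mapping norms, whereas we bound the smallest one.

| Problem class $f$ | Adaptive [25] | Fixed schedule | Ref. |
|---|---|---|---|
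| Nonconvex smooth | $\widetilde O(1/T+\sigma^2)$ | $O(1/T+\sigma/\sqrt T)$ | Thm. 1 |
| Convex Lipschitz | $\widetilde O((1+\sigma)/\sqrt T)$ | $O((1+\sigma)/\sqrt T)$ | Cor. 1 |
| Convex smooth | $\widetilde O(1/T^2+\sigma/\sqrt T)$, uses $R$ | $O(1/T^2+\sigma/\sqrt T)$ | Cor. 1 |
| Convex Hölder | $\widetilde O(T^{-(1+3\nu)/2}+\sigma/\sqrt T)$, uses $R$ | same rate | Cor. 1 |

The two lower bounds rest on new arguments. For Theorem 3 we read the averaging coefficients of a method as a Markov chain running backward in time, and show that each guarantee uses up its own stretch of the chain's path. For Theorem 4 we build a convex function on which some coordinates receive exactly the feedback of an easy problem. They move far, and the oracle never reports the penalty to them.

Section 2 presents the algorithm. Sections 3 and 4 treat the nonconvex and convex settings. Section 5 gives the trade-off in the initial distance, and Section 6 concludes. Proofs are in Appendices A–D.

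### 1.2 Related Work

**Adaptive Gradient Methods.** Accelerated universal rates without logarithmic factors are known for norm-based methods that use the diameter [15, 22]. What is new in Table 1 is that a fixed schedule attains them. Bounds in the initial distance are obtained by line search [21], local smoothness estimates [14], or grid search followed by selection [27]. Diagonal methods [11, 16] have universal accelerated versions with dimension-dependent bounds [12]. Bojovic et al. [5] show that AdaGrad fails to adapt to Hölder smoothness on composite problems. Theorem 4 instead concerns all coordinate-wise rules.

**Predetermined Schedules.** The closest work to Theorem 2 is by Attia and Koren [3]. They show that on a bounded domain, SGD with polynomial decay of degree $p$ loses only a factor of order $\rho^{1/(2p+1)}$ when its step size is $\rho$ times too large. We use their observation that an annealed run contains a well-tuned suffix. Multistage accelerated schedules that do not use the noise level appear in [4], for known smoothness and strong convexity. Sharing time among geometric scales is a classical device [19, 23]. Yang et al. [26] show that untuned decreasing steps can suffer exponentially in the smoothness constant. Our nonconvex bound avoids this by using increasing steps.

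**Lower Bounds.** Methods with fixed coefficients are studied in [2, 9, 24], and the use of Huber functions to force long steps comes from [9]. Devolder et al. [8] show that fast rates force the errors of an inexact oracle to accumulate. Our deterministic instance builds on the max function of Nemirovski and Yudin [20] and its smoothings [13]. Our stochastic instance is a product of rare-event constructions of the kind used by Carmon and Hinder [6]. Their bounds apply to all methods when the distance is unknown. Ours hold when the distance is known, and they separate one family of methods from another.

## 2 Problem Setup

**Notation and Definitions.** Norms are Euclidean, and $x[i]$ is the $i$-th coordinate of $x$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. Let $\ell(t):=1+|\log_2t|$. Terms that carry a factor $\sigma$ are omitted when $\sigma=0$. We assume $F^*:=\inf F>-\infty$, and for convex $F$ we let $x^*$ be a minimizer. The gradient mapping is
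$$\mathcal G_\eta(x):=\eta^{-1}\big(x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))\big).$$

**Assumption 1.** A call at $x$ returns $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, conditionally on the past.

**Assumption 2.** The function $f$ is convex, and its (sub)gradients satisfy $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for some $L\ge0$ and $\nu\in[0,1]$.

A convex $G$-Lipschitz function satisfies Assumption 2 with $\nu=0$ and $L=2G$.

**Algorithm Design.** The building block is the AC-SA method [17], run for $n$ steps whose sizes add up to $H$. The procedure $\mathrm{Stage}(y,H,n)$ sets $y_0=z_0=y$, computes for $k=1,\dots,n$
$$\begin{aligned}
&\theta_k=\tfrac2{k+1},\qquad a_k=\tfrac{2Hk}{n(n+1)},\qquad x_k=(1-\theta_k)y_{k-1}+\theta_kz_{k-1},\\
&z_k=\operatorname{prox}_{a_kh}(z_{k-1}-a_kg_k),\qquad y_k=(1-\theta_k)y_{k-1}+\theta_kz_k,
\end{aligned}\tag{2.1}$$
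where $g_k$ is the oracle's answer at $x_k$, and returns $y_n$. For $n=1$ this is one PG step of size $H$.

A stage with too small an $H$ makes little progress, but it also does little harm. A stage with too large an $H$ can undo all earlier progress. The order of the stages therefore matters.

- For stationarity, one good iterate suffices. We let $H$ increase, so that the good stages come before the harmful ones.
- For the objective gap, the last iterate must be good. We let $H$ decrease. The harmful stages come first, and they cannot leave the domain.

Time is shared among the scales $H=2^j$ by weights. With $\phi(t):=\frac18(1+|t|)^{-2}$, put
$$v_j:=\phi(j)+\phi(j+\tfrac12\log_2T),\qquad w_j:=\phi(j-2\log_2T)+\phi(j-\tfrac12\log_2T).\tag{2.2}$$
Each of these sequences sums to at most $\pi^2/12<1$ over $j\in\mathbb Z$.

> **Algorithm 1** Fixed-Schedule Proximal Gradient Method for Solving (1.1)
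>
> **Require:** $x_0\in\operatorname{dom}h$; budget $T$; weights $w_j\ge0$ with $\sum_jw_j\le1$, by default those in (2.2).
>
> 1. Set $y:=x_0$ and $n_j:=\big\lfloor\frac T{26}\sum_{i\ge0}2^{-i/8}w_{j+i}\big\rfloor$ for $j\in\mathbb Z$.
> 2. *Warm-up.* For $j$ in increasing order, repeat $y:=\mathrm{Stage}(y,2^j,1)$ exactly $\lfloor v_jT/2\rfloor$ times.
> 3. *Annealing.* For $j$ with $n_j\ge1$, in decreasing order, set $y:=\mathrm{Stage}(y,2^j,n_j)$.
> 4. Return $\hat x:=y$.

Since $\sum_{i\ge0}2^{-i/8}<13$, each phase makes at most $T/2$ calls. No coefficient depends on the gradients. If $T$ is not known in advance, running the method with budgets $1,2,4,\dots$ costs a constant factor.

## 3 Convergence Analysis in the Nonconvex Setting

The warm-up phase needs neither convexity nor a bounded domain.

**Theorem 1.** *Suppose $f$ is $L$-smooth, Assumption 1 holds, and $\Delta:=F(x_0)-F^*>0$. Let $x_0,x_1,\dots$ be the warm-up iterates of Algorithm 1. Then*
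$$\min_k\mathbb E\|\mathcal G_{1/(2L)}(x_k)\|^2\lesssim\frac{L\Delta}T\,\ell(L)^2+\sigma\sqrt{\frac{L\Delta}T}\;\ell\Big(\frac{L\sigma^2}\Delta\Big)^2.$$

**Remark 1.** Apart from the factors $\ell$, which do not grow with $T$, this is the optimal rate [1]. The algorithm does not identify the minimizing index.

## 4 Convergence Analysis in the Convex Setting

The following form of the standard AC-SA estimate [8, 17] says that a stage behaves like a proximal point step with parameter $H$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $B>0$ and $r:=LB^{1+\nu}n^{-(1+3\nu)/2}$, and suppose $16Hr\le B^2$. Then for all $y,u\in\operatorname{dom}h$, the point $y^+=\mathrm{Stage}(y,H,n)$ satisfies*
$$\mathbb EF(y^+)\le F(u)+\frac{\|u-y\|^2}{2H}+\frac{16Hr^2}{B^2}+\frac{4H\sigma^2}n.\tag{4.1}$$

We call the last two terms the *residual* of the stage. The choice $u=x^*$ bounds the gap after a well-tuned stage. The choice $u=y$ shows that each later stage adds at most its residual.

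**Bounded Domains.** Up to constants, the optimal complexity of reaching accuracy $\epsilon$ on domains of diameter $R$ is [17, 20, 21]
$$N(\epsilon):=1+\Big(\frac{LR^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}+\Big(\frac{\sigma R}\epsilon\Big)^2.$$
We call $\lceil\log_2(R^2/\epsilon)\rceil$ the *scale* of the pair $(R,\epsilon)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\operatorname{dom}h$ has diameter at most $R$. Let $j$ be the scale of $(R,\epsilon)$. If $w_jT\ge2^{18}N(\epsilon)$, then Algorithm 1 satisfies $\mathbb EF(\hat x)-F^*\le\epsilon$.*

**Corollary 1.** *Under the assumptions of Theorem 2, let $L>0$ and use the default weights. Put $\ell_\nu:=\ell(LR^{\nu-1})$ if $\nu\in\{0,1\}$, and $\ell_\nu:=\ell(LR^{\nu-1})+\log_2T$ otherwise. There is an absolute constant $C_1$ such that*
$$\mathbb EF(\hat x)-F^*\le C_1\bigg[LR^{1+\nu}\Big(\frac{\ell_\nu^2}T\Big)^{\frac{1+3\nu}2}+\frac{\sigma R\,\ell(\sigma/R)}{\sqrt T}\bigg]\tag{4.2}$$
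*whenever $T$ is large enough that the right-hand side is at most $\max\{LR^{1+\nu},\sigma R\}$.*

**The Price of an Unknown Scale.** Sharing time may look wasteful, since one step could conceivably serve many scales. We show that it cannot. A *fixed-schedule PG method* starts from $z_0=x_0$ and computes
$$z_k=\operatorname{prox}_{\eta_kh}\Big(\sum_{j<k}P_{kj}z_j-\eta_kg_k\Big)\quad(1\le k\le T),\qquad\hat x=\sum_{j\le T}P_{T+1,j}z_j.\tag{4.3}$$
The steps $\eta_k>0$ and the probability vectors $(P_{kj})_j$ are fixed in advance. The gradient $g_k$ may be queried anywhere in the convex hull of $z_0,\dots,z_{k-1}$. This class contains PG and AC-SA with arbitrary steps, averaging and restarts. In particular, it contains Algorithm 1.

Consider problems in any dimension where $h$ is the indicator of a set of diameter at most $R$. A method *meets the guarantee* $(G,R,\epsilon)$ if its expected gap is at most $\epsilon$ throughout one of the following families:

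- all convex $G$-Lipschitz $f$, with exact subgradients;
- all linear $f$, with noise level $\sigma=G$.

**Theorem 3.** *Suppose a fixed-schedule PG method with $T$ calls meets guarantees $(G_i,R_i,\epsilon_i)$ with distinct scales and with $G_iR_i\ge2560\,\epsilon_i$. Then*
$$\sum_i\Big(\frac{G_iR_i}{\epsilon_i}\Big)^2\le C_0T,\qquad C_0:=8\cdot2560^2.$$

**Corollary 2.** *(i) For every fixed-schedule PG method with $T$ calls, there are weights with which Algorithm 1, using $O(T)$ calls, meets all guarantees of that method that satisfy $GR\ge2560\,\epsilon$.*

*(ii) Let $2\le\rho\le2^{cT}$ for a small absolute constant $c$. The least $K$ for which one fixed-schedule PG method meets $(G,R,KGR/\sqrt T)$ for all $G\in[G_0,\rho G_0]$ is $\Theta(\sqrt{\log\rho})$.*

For comparison, AdaGrad-Norm tuned to $R$ has $K=O(1)$ for every $\rho$ [22].

## 5 Universality with Respect to the Initial Distance

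We now ask whether $R$ in (4.2) can be replaced by $D$. We allow a much larger class of methods.

Let $x_0=0$, and let $h$ be the indicator of a box $Q=\prod_iI_i$ that contains $0$. A method is *separable* if coordinate $i$ of its $k$-th query equals
$$\mathcal A_k\big(\xi,I_i,g_1[i],\dots,g_{k-1}[i]\big),$$
and its output has the same form with $k=T+1$. Here $\xi$ is a random seed and the $\mathcal A_k$ are arbitrary measurable maps, both shared by all coordinates. The maps may depend on $d$, on $T$, and on the parameters of both classes defined below.

Every method built from gradient calls, proximal steps and fixed linear combinations is separable. So are diagonal AdaGrad, Adam, and the coordinate-wise variant in [25, Appendix E.2], with common hyperparameters and any learning-rate schedule.

We consider convex problems in $\mathbb R^d$ with $\operatorname{diam}Q\le R$ that have a minimizer of norm at most $D$. The value $R=\infty$ means $Q=\mathbb R^d$. We compare a *hard* class with an *easy* class in two settings.

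- **(a) Two smoothness levels.** Gradients are exact and $d\ge T+1$. The hard class satisfies Assumption 2 with $(\nu,L)$, and the easy class with $(\nu',L')$.
- **(b) Two noise levels.** Both classes are $L'$-smooth, so $\nu'=1$. The easy class has exact gradients and the hard class has noise level $\sigma$. In the formulas below, read $\nu=0$ and $L=\sigma$.

Let $E$ and $E'$ be the worst-case expected gaps of a method on the hard and easy classes. The benchmarks are the optimal error terms
$$\epsilon_*:=LD^{1+\nu}(T+1)^{-\frac{1+3\nu}2},\qquad\epsilon_*':=L'D^{1+\nu'}(T+1)^{-\frac{1+3\nu'}2}.$$

**Theorem 4.** *In either setting, suppose $\epsilon_*\le L'D^{1+\nu'}$ and $1\le s\le\min\{R/(2D),\sqrt{d/2}\}$. Then every separable method with $T$ calls satisfies*
$$E'\le\frac{\epsilon_*}{384\,s}\quad\Longrightarrow\quad E\ge\frac{s^{1+\nu}\epsilon_*}{768}.$$

A method that gains a factor $s$ on the easy class therefore performs on the hard class as if it had started at distance $sD$. Fixed schedules give the converse.

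**Theorem 5.** *In either setting, let $T\ge2$, $R\ge D$ and $1\le s\le\epsilon_*/\epsilon_*'$. Put $b:=\min\{s^{1/(1-\nu)},R/D,2\sqrt d\}$, omitting the first entry if $\nu=1$. Then two stages (2.1) with fixed parameters, run on $Q\cap[-D,D]^d$, attain*
$$E'\lesssim\epsilon_*/s,\qquad E\lesssim b^{1+\nu}\epsilon_*.$$

Thus, for $s$ above an absolute constant, the least hard error compatible with an easy error of order $\epsilon_*/s$ is
$$\Theta\Big(\epsilon_*\min\{s,R/D,\sqrt d\}^{1+\nu}\Big)\tag{5.1}$$
in three cases: for Lipschitz objectives, for noisy gradients, and for every $\nu$ once $s\ge\min\{R/D,\sqrt d\}$. In these cases coordinate-wise adaptivity gains only a constant factor over a fixed schedule. Taking $s$ of order $T^{a-1/2}$ gives the following special case.

**Corollary 3.** *Let $h=0$, fix the class parameters, and let $a\in(1/2,2]$. If a separable method has error $O(T^{-a})$ on smooth convex functions uniformly in $d$, then its worst-case error on Lipschitz convex functions, over all $d$, is $\Omega(T^{a-1})$. Both orders can be attained together.*

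**Remark 2.** Computing a norm is enough to escape Theorem 4. If the constraint $\|x-x_0\|\le D$ is added to $h$, then Algorithm 1 satisfies (4.2) with $R=2D$, and its step sizes are still fixed. Theorem 4 concerns Euclidean classes and does not contradict the benefits of diagonal methods in other geometries [11].

## 6 Conclusion

On bounded domains, a fixed schedule of warm-up followed by annealing attains the universal rates for which adaptive proximal methods were designed. Its loss is polylogarithmic in the parameters, and for nonsmooth and noisy convex problems the best possible loss is described by a Kraft inequality. Universality in the initial distance is impossible both for fixed schedules and for coordinate-wise adaptive methods.

Some questions remain open. For $\nu>0$ and $s<\min\{R/D,\sqrt d\}$, there is a gap between Theorems 4 and 5. We do not know whether Theorem 3 has an analogue for smooth classes, or for methods that combine several gradients in one proximal step. The constants have not been optimized, and we make no claim about practical performance.

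## A Auxiliary Lemmas

The first lemma is the Moreau envelope argument of [7, 10]. We include its short proof.

**Lemma 2.** *Let $f$ be $L$-smooth and let Assumption 1 hold. Put $M(x):=\min_u\{F(u)+L\|u-x\|^2\}$ and $\mathcal G:=\mathcal G_{1/(2L)}$. A PG step from $x$ to $x^+$ of size $\eta\le1/(2L)$ satisfies*
$$\mathbb EM(x^+)\le M(x)-\tfrac\eta9\|\mathcal G(x)\|^2+L\eta^2\sigma^2.$$
*Moreover, $\|\mathcal G(x)\|^2\le9L(F(x)-F^*)$.*

*Proof.* Let $u$ attain the minimum in $M(x)$. Its optimality condition gives
$$u=\operatorname{prox}_{\eta h}\big(u+2L\eta(x-u)-\eta\nabla f(u)\big).$$
By nonexpansiveness and unbiasedness,
$$\begin{aligned}\mathbb E\|x^+-u\|^2&\le\|(1-2L\eta)(x-u)-\eta(\nabla f(x)-\nabla f(u))\|^2+\eta^2\sigma^2\\&\le(1-L\eta)^2\|x-u\|^2+\eta^2\sigma^2.\end{aligned}\tag{A.1}$$
Since $M(x^+)\le F(u)+L\|x^+-u\|^2$, we get
$$\mathbb EM(x^+)\le M(x)-L^2\eta\|x-u\|^2+L\eta^2\sigma^2.$$
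For an exact step of size $1/(2L)$, (A.1) gives $\|x^+-u\|\le\frac12\|x-u\|$. Hence $\|\mathcal G(x)\|\le3L\|x-u\|$, which proves the first claim. The second follows from $L\|x-u\|^2\le F(x)-F(u)$. ∎

The second lemma provides the penalty used in Theorem 4. Define the one-sided Huber function
$$\chi(t):=\max_{0\le c\le1}\{ct-c^2/2\},\qquad\chi'(t)=\min\{1,\max\{0,t\}\}.$$

**Lemma 3.** *For every $m\ge1$ there is a differentiable convex function $\Psi:\mathbb R^m\to[0,\infty)$ with the following properties.*

1. *$\|\nabla\Psi(x)-\nabla\Psi(x')\|\le8\min\{m\|x-x'\|,1\}$.*
2. *If $i<j$ and $x[i]=x[j]$, then $\partial_j\Psi(x)=0$.*
3. *$\Psi(x)=0$ for $x\le0$, and $\Psi(x)\ge\frac12\chi(x[m])$ for all $x$.*
4. *$\nabla\Psi(\bar x)=\mathbf 1/m$ for some $\bar x\in[0,2]^m$.*

*Proof.* Let $\Omega$ be the diagonal matrix with entries $\omega_i=(1+1/m)^{m-i}\in[1,2.72]$. Define
$$\Psi(x):=\max_{p\ge0,\ \sum_ip_i\le1}\Big\{\langle p,\Omega x\rangle-\frac1{2m}\|p\|^2-\frac12\Big(\sum_ip_i\Big)^2\Big\}.$$
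The objective is $(1/m)$-strongly concave in $p$. The maximizer $p$ is therefore an $m$-Lipschitz function of $y:=\Omega x$, and $\nabla\Psi(x)=\Omega p$. The feasible set has diameter at most $\sqrt2$, and $2.72^2<8$. This proves property 1.

The optimality conditions give $p_i=m\max\{0,y[i]-\theta\}$ for some $\theta\ge\sum_lp_l$. Thus, for every $i$,
$$y[i]\le\theta+p_i/m\le(1+1/m)\theta.$$
Let $i<j$ and $x[i]=x[j]$. If this value is positive, then $y[j]\le y[i]/(1+1/m)\le\theta$. Otherwise $y[j]\le0\le\theta$. In both cases $p_j=0$, which proves property 2.

For $x\le0$ the maximizer is $p=0$. For any $x$ and $c\in[0,1]$, the choice $p=\frac c2e_m$ gives $\Psi(x)\ge\frac12(cx[m]-c^2/2)$. This proves property 3.

Finally, let $p_i=1/(m\omega_i)$ and $y[i]=p_i/m+\sum_lp_l\in[0,2]$. This $p$ is feasible and is a stationary point of the objective. Hence $\bar x=\Omega^{-1}y$ has property 4. ∎

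## B Proofs for Section 3

### B.1 Proof of Theorem 1

We first show that for every $j$ with $2^j\le1/(2L)$,
$$\min_k\mathbb E\|\mathcal G(x_k)\|^2\le\frac{36\Delta}{2^jv_jT}+9L\sigma^22^j.\tag{B.1}$$
If $v_jT<2$, the first term exceeds $36L\Delta$, and Lemma 2 at $x_0$ gives (B.1).

Otherwise, sum Lemma 2 over the initial steps, those of size $\eta_k\le2^j$. Since $M\ge F^*$ and $M(x_0)\le F(x_0)$,
$$\sum_k\eta_k\,\mathbb E\|\mathcal G(x_k)\|^2\le9\Delta+9L\sigma^22^j\sum_k\eta_k.$$
Dividing by $\sum_k\eta_k\ge2^j\lfloor v_jT/2\rfloor\ge2^jv_jT/4$ gives (B.1).

Now take
$$j=\Big\lfloor\log_2\min\Big\{\frac1{2L},\sqrt{\frac\Delta{L\sigma^2T}}\Big\}\Big\rfloor.$$
The last term of (B.1) is at most $9\sigma\sqrt{L\Delta/T}$. If the first entry attains the minimum, then $v_j\ge\phi(j)\gtrsim\ell(L)^{-2}$. If the second does, then $v_j\ge\phi(j+\frac12\log_2T)\gtrsim\ell(L\sigma^2/\Delta)^{-2}$. Substituting into (B.1) proves the theorem. ∎

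## C Proofs for Section 4

### C.1 Proof of Lemma 1

Let $A_k=\sum_{i\le k}a_i$, so that $a_k=\theta_kA_k$ and $A_n=H$. Put $d_k=\|z_k-z_{k-1}\|$ and $\delta_k=g_k-\nabla f(x_k)$. Assumption 2 gives
$$f(y_k)\le f(x_k)+\langle\nabla f(x_k),y_k-x_k\rangle+L\|y_k-x_k\|^{1+\nu}.$$
Since $\|y_k-x_k\|=\theta_kd_k$, convexity of $f$ and $h$ yields
$$F(y_k)\le(1-\theta_k)F(y_{k-1})+\theta_k\big[f(u)+\langle\nabla f(x_k),z_k-u\rangle+h(z_k)\big]+L(\theta_kd_k)^{1+\nu}.$$
The proximal step satisfies
$$a_k\big[\langle g_k,z_k-u\rangle+h(z_k)-h(u)\big]\le\tfrac12\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-d_k^2\big).$$
The noise satisfies
$$a_k\langle\delta_k,u-z_k\rangle\le a_k\langle\delta_k,u-z_{k-1}\rangle+a_k^2\|\delta_k\|^2+\tfrac14d_k^2,$$
and the first term on the right has mean zero. Multiply the bound on $F(y_k)$ by $A_k$, insert the last two inequalities, and sum over $k$:
$$H\,\mathbb E[F(y_n)-F(u)]\le\tfrac12\|y-u\|^2+\sigma^2\sum_ka_k^2+\mathbb E\sum_k\Big[LA_k(\theta_kd_k)^{1+\nu}-\tfrac14d_k^2\Big].$$

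We have $\sum_ka_k^2\le4H^2/n$ and $A_k\theta_k^{1+\nu}\le4Hn^{-1-\nu}$. Put $t=(\sum_kd_k^2)^{1/2}/B$ and $\beta=4Hr/B^2\le1/4$. Hölder's inequality gives $\sum_kd_k^{1+\nu}\le n^{(1-\nu)/2}(Bt)^{1+\nu}$. The last sum is therefore at most $B^2(\beta t^{1+\nu}-t^2/4)$.

For $t\ge1$ this is nonpositive. For $t\le1$ it is at most $B^2(\beta t-t^2/4)\le B^2\beta^2$. Dividing by $H$ gives (4.1). ∎

### C.2 Proof of Theorem 2

The hypothesis gives $n_j\ge1$, so stage $j$ is executed. Consider any executed stage $j-i$ with $i\ge0$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$n_{j-i}\ge\frac{2^{-i/8}w_jT}{52}\ge2^{12-i/8}N(\epsilon),\qquad H=2^{j-i}\le2^{1-i}\frac{R^2}\epsilon.$$
Take $B=R$ in Lemma 1. The exponent $(1+3\nu)/2$ lies in $[1/2,2]$, so $r\le2^{i/4-6}\epsilon$. Hence $16Hr\le R^2$, and the residual is at most
$$2^{-7-i/2}\epsilon+2^{-9-7i/8}\epsilon\le2^{-6-i/2}\epsilon.$$

Apply the lemma conditionally on the past, with $u=x^*$ for stage $j$ and with $u=y$ for each later stage. Stage $j$ starts in $\operatorname{dom}h$, so
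$$\mathbb EF(\hat x)-F^*\le\frac{R^2}{2^{j+1}}+\sum_{i\ge0}2^{-6-i/2}\epsilon\le\epsilon.\qquad∎$$

### C.3 Proof of Corollary 1

Let $\epsilon$ be the right-hand side of (4.2), and let $j$ be the scale of $(R,\epsilon)$. Let $(V,a,\lambda)$ denote either $(LR^{1+\nu},\frac{1+3\nu}2,\ell_\nu)$ or $(\sigma R,\frac12,\ell(\sigma/R))$.

Define $t$ by $\epsilon=V(t^2/T)^a$. Then $t\ge C_1^{1/4}\lambda$, and the corresponding term of $N(\epsilon)$ equals $T/t^2$. Also,
$$\log_2(R^2/\epsilon)=a\log_2T-2a\log_2t-\log_2(V/R^2).$$
So $j$ lies within $\lambda+4\log_2t$ of $2\log_2T$ or of $\frac12\log_2T$. If $C_1$ is large enough, then
$$w_j\ge\tfrac18(1+\lambda+4\log_2t)^{-2}\ge2^{20}/t^2.$$

Each nonconstant term of $N(\epsilon)$ is thus at most $2^{-20}w_jT$. One of them is at least $1$, by the condition on $T$. Hence $N(\epsilon)\le2^{-18}w_jT$, and Theorem 2 applies. ∎

### C.4 Proof of Theorem 3

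Define a random path $k_1>k_2>\cdots$ as follows. Draw $k_1$ from $(P_{T+1,j})_j$. From a node $k\ge1$, move to $j$ with probability $P_{kj}$. Stop at $0$.

For $y>0$, let $\kappa(y)$ be the first node $k_l\ge1$ with $\eta_{k_1}+\dots+\eta_{k_l}>y$, and let $\kappa(y)=0$ if there is none. The function $\kappa$ is nonincreasing with values in $[0,T]$, and its law depends only on the method.

We claim that every guarantee $(G,R,\epsilon)$ as in the theorem implies
$$\mathbb E[\kappa(y)-\kappa(2y)]\ge\frac n2,\qquad y:=\frac{R^2}{256\epsilon},\quad n:=\Big\lfloor\Big(\frac{GR}{2560\epsilon}\Big)^2\Big\rfloor\ge1.\tag{C.1}$$
This suffices. Distinct scales of equal parity give disjoint intervals $(y,2y]$. Summing (C.1) therefore gives $\sum_in_i\le4T$, and $(G_iR_i/\epsilon_i)^2\le2\cdot2560^2n_i$.

**Step 1: the instance.** Let the domain be the ball of radius $\varrho=R/2$ about $z_0=0$. Put $\alpha=32\epsilon/R$ and $\beta=G/2$, so that $\varrho/\alpha=4y$. We construct a run with gap at most $2\epsilon$ in which
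$$g_k=-\alpha e_0+\beta u_k,$$
where the $u_k$ are unit vectors orthogonal to $e_0$ with $\langle u_j,u_k\rangle\ge0$.

*Lipschitz family.* Take $f(x)=-\alpha x[0]+\beta\max\{0,x[1],\dots,x[T]\}$, which is $G$-Lipschitz. Projection onto the ball is a rescaling. By induction, the coordinates $1,\dots,T$ of the $k$-th query are nonpositive, and fewer than $k$ of them are nonzero. The oracle can therefore use $u_k=e_i$, where $i\ge1$ is the first zero coordinate.

*Stochastic family.* Take $f(x)=-\alpha x[0]$, and draw the $u_k$ independently and uniformly from $\{\pm e_1,\dots,\pm e_{T^2}\}$. They are pairwise orthogonal with probability at least $1/2$. Some such realization has gap at most $2\epsilon$, and we fix it.

From now on, expectations refer only to the path. Let $t_k=z_k[0]/\varrho\in[0,1]$. In both families $F^*=-\alpha\varrho$, and the gap is at least $\alpha\varrho(1-\mathbb Et_{k_1})$. Since $\alpha\varrho=16\epsilon$, we get $\mathbb Et_{k_1}\ge7/8$.

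**Step 2: the node $\kappa(y)$ has made progress.** There are numbers $c_k\in(0,1]$ with
$$z_k=c_k\Big(\sum_jP_{kj}z_j-\eta_kg_k\Big).\tag{C.2}$$
Hence $t_k\le\sum_jP_{kj}t_j+\eta_k/(4y)$, so $t_{k_l}+\sum_{i<l}\eta_{k_i}/(4y)$ is a submartingale. Stop it at the node $\kappa(y)$. The steps before that node sum to at most $y$, so
$$\mathbb Et_{\kappa(y)}\ge\tfrac78-\tfrac14=\tfrac58.\tag{C.3}$$

**Step 3: a node that has made progress is preceded by small steps.** Fix $k\ge1$, and let $\mathbb E^k$ and $\mathbb P^k$ refer to the path started at $k$. Unrolling (C.2) gives $z_k=-\sum_jb_jg_j$, where
$$b_j=\eta_j\,\mathbb E^k\Big[\mathbf 1\{j\text{ is visited}\}\prod_{i\ge j,\ i\text{ visited}}c_i\Big]\ge0.$$
Since $\langle u_i,u_j\rangle\ge0$, we have $\varrho^2\ge\|z_k\|^2\ge\beta^2\sum_jb_j^2$. For the window $W=\{j\ge1:k-n<j\le k\}$, the Cauchy–Schwarz inequality gives
$$S:=\frac1{4y}\sum_{j\in W}b_j\le\frac{\alpha\sqrt n}\beta\le\frac1{40}.$$

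Let $J$ be the first node of the path outside $W$. Let $\Pi$ be the product of the $c_j$, and $\Lambda$ the sum of the $\eta_j$, over the visited nodes in $W$. Then
$$t_k=S+\mathbb E^k[\Pi\,t_J],\qquad\mathbb E^k[\Pi\Lambda]\le4yS.$$
Let $\mathcal E=\{J\ge1,\ \Lambda\le y\}$. Since $t_0=0$,
$$t_k\le S+\mathbb P^k(\mathcal E)+\mathbb E^k[\Pi\,\mathbf 1\{\Lambda>y\}]\le\mathbb P^k(\mathcal E)+5S\le\mathbb P^k(\mathcal E)+\tfrac18.\tag{C.4}$$

**Step 4: conclusion.** Combine (C.3), (C.4) and the strong Markov property. With probability at least $1/2$, we have $\kappa(y)\ge1$ and the path from $\kappa(y)$ satisfies $\mathcal E$. On this event, all steps before $J$ sum to at most $2y$. Hence $\kappa(2y)\le J\le\kappa(y)-n$, which proves (C.1). ∎

### C.5 Proof of Corollary 2

(i) Let $N_j$ be the supremum of $(GR/\epsilon)^2$ over the method's guarantees of scale $j$ with $GR\ge2560\epsilon$, or $0$ if there is none. By Theorem 3, the weights $w_j=N_j/(C_0T)$ sum to at most one. Each such guarantee has $N(\epsilon)\le5N_j$. Theorem 2 therefore applies with budget $5\cdot2^{18}C_0T$.

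(ii) If $K>\sqrt T/2560$, the lower bound follows from $\log_2\rho\le cT$. Otherwise apply Theorem 3 to $G_i=2^iG_0$ for $0\le i\le\log_2\rho$. The scales are distinct, so $T\log_2\rho/K^2\le C_0T$.

For the upper bound, the guarantees involve at most $\log_2\rho+2$ scales. Give these equal weights and take $K^2=5\cdot2^{18}(\log_2\rho+2)$. For small $c$ we have $K^2\le T$, so $N(\epsilon)\le5T/K^2$, and Theorem 2 applies. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 4

In setting (a), put $m=T+1$, $K=\lfloor d/m\rfloor$ and $\bar d=Km\ge d/2$. In setting (b), put $\bar d=d$. Define
$$q=\Big\lceil\frac{\bar d}{s^2}\Big\rceil,\qquad\bar s=\sqrt{\frac{\bar d}q},\qquad\tau=\frac D{\sqrt q}=\frac{\bar sD}{\sqrt{\bar d}},\qquad\gamma=\frac{2^{-\nu}\epsilon_*}{24D\sqrt{\bar d}}.$$
Since $1\le s^2\le\bar d$, we have $q\le\bar d$ and $\max\{1,s/\sqrt2\}\le\bar s\le s$.

Each instance below depends on at most $\bar d$ coordinates. If $R<\infty$, these coordinates get the interval $[-\tau,\tau]$ and the others get $\{0\}$. The diameter is then at most $2\bar sD\le R$. If $R=\infty$, every interval is $\mathbb R$.

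Let $\psi(t):=\chi(t)-t+\frac12$. This function is convex and nonnegative, and it vanishes for $t\ge1$. The sum $\chi+\psi$ is minimized at $t=1/2$, so
$$\chi+\psi\ge\tfrac14.\tag{D.1}$$
For $p\le\bar d$, put $f_p(x):=\gamma\tau\sum_{i\le p}\psi(x[i]/\tau)$. Since $\tau\sqrt{\bar d}\ge D$, every $\mu\in[0,1]$ satisfies
$$\|\nabla f_p(x)-\nabla f_p(x')\|\le\gamma\min\Big\{\frac{\|x-x'\|}\tau,\sqrt{\bar d}\Big\}\le\frac{\epsilon_*}{24D^{1+\mu}}\|x-x'\|^\mu.\tag{D.2}$$

**Step 1: the easy instance.** The function $f_q$ attains its minimum $0$ at a point of norm $\tau\sqrt q=D$. By (D.2) with $\mu=\nu'$, it belongs to the easy class. Each of its $q$ coordinates receives the *easy feedback* $\gamma\psi'(x[i]/\tau)$.

By separability, every coordinate with the same interval that receives the easy feedback in all $T$ calls has the same output. Write this output as $\tau U$, where $U$ depends only on the seed. Then
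$$\frac{\epsilon_*}{384s}\ge E'\ge q\gamma\tau\,\mathbb E\psi(U)\ge\frac{\epsilon_*}{48\bar s}\,\mathbb E\psi(U).$$
Thus $\mathbb E\psi(U)\le1/8$, and (D.1) gives
$$\mathbb E\chi(U)\ge\tfrac18.\tag{D.3}$$

**Step 2: the hard instance in setting (a).** Split the first $\bar d$ coordinates into blocks $x^1,\dots,x^K\in\mathbb R^m$. For $\lambda>0$, define
$$\Phi_\lambda(x):=\frac{\lambda^{1+\nu}\epsilon_*}{24K}\sum_{l=1}^K\Psi\Big(\frac{\sqrt{\bar d}}{\lambda D}\,x^l\Big).$$
By property 1 of Lemma 3,
$$\|\nabla\Phi_\lambda(x)-\nabla\Phi_\lambda(x')\|\le\frac{\lambda^\nu\epsilon_*\sqrt m}{3D}\min\Big\{\frac{m^{3/2}\|x-x'\|}{\lambda D},1\Big\}\le\frac L3\|x-x'\|^\nu.$$
Put $\tau_0=D/(2\sqrt{\bar d})$ and
$$f(x):=\Phi_{1/2}(x+2\tau_0\mathbf 1)+\Phi_{\bar s}(x)+f_{\bar d}(x).$$
This function is convex. By (D.2) with $\mu=\nu$, its Hölder constant is at most $2L/3+L/24\le L$.

To locate a minimizer, write $f$, up to an additive constant, as
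$$\Big[\Phi_{1/2}(x+2\tau_0\mathbf 1)-\gamma\sum_{i\le\bar d}x[i]\Big]+\Phi_{\bar s}(x)+\gamma\tau\sum_{i\le\bar d}\chi(x[i]/\tau).$$
Let $x^*$ equal $\tau_0(\bar x-2\cdot\mathbf 1)\in[-2\tau_0,0]^m$ in every block, and zero elsewhere. This point lies in $Q$ and has norm at most $D$. By property 4 and the choice of $\gamma$, the bracket has zero gradient at $x^*$. The other two terms are nonnegative and vanish at $x^*$. So $x^*$ minimizes $f$, the instance belongs to the hard class, and
$$f(x)-f(x^*)\ge\Phi_{\bar s}(x).\tag{D.4}$$
For $\nu=0$, the function $f$ is also $L$-Lipschitz, because $\nabla f(x^*)=0$.

**Step 3: one coordinate in each block sees only the easy feedback.** We show by induction on $k$ that, in every block, the coordinates $k+1,\dots,m$ receive the easy feedback in the first $k$ calls. This is vacuous for $k=0$.

Suppose it holds for $k-1$. By separability, the coordinates $k,\dots,m$ of the block are equal in the $k$-th query. They remain equal after the shift by $2\tau_0\mathbf 1$. By property 2, both $\Phi$ terms have zero partial derivatives in the coordinates $k+1,\dots,m$. Only $f_{\bar d}$ contributes there, which completes the induction.

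Since $m=T+1$, the last coordinate of every block has output $\tau U$. By (D.4), property 3 and (D.3),
$$E\ge\frac{\bar s^{1+\nu}\epsilon_*}{48}\,\mathbb E\chi(U)\ge\frac{\bar s^{1+\nu}\epsilon_*}{384}\ge\frac{s^{1+\nu}\epsilon_*}{768}.$$

**Step 4: the hard instance in setting (b).** Take $f(x)=\gamma\tau\sum_{i\le d}\chi(x[i]/\tau)$. It is minimized at $0$. It differs from $f_d$ by an affine function, so it is $L'$-smooth by (D.2). Let the oracle return
$$g[i]=\gamma\psi'(x[i]/\tau)+2T\gamma\,\zeta_i,$$
where the $\zeta_i$ are independent Bernoulli variables of mean $1/(2T)$, drawn afresh at each call. This oracle is unbiased, and its variance is at most $2Td\gamma^2\le\sigma^2$.

A given coordinate receives the easy feedback in all $T$ calls with probability $(1-\frac1{2T})^T\ge\frac12$, independently of the seed. By (D.3),
$$E\ge\frac{d\gamma\tau}2\,\mathbb E\chi(U)\ge\frac{\bar s\epsilon_*}{384}\ge\frac{s\epsilon_*}{768}.\qquad∎$$

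### D.2 Proof of Theorem 5

The box $Q\cap[-D,D]^d$ contains $0$ and a minimizer $x^*$ of norm at most $D$. Its diameter is at most $\min\{R,2D\sqrt d\}$. Starting from $0$, run two stages of length $n=\lfloor T/2\rfloor\ge(T+1)/4$, with
$$H_1=\frac{sD^2}{256\epsilon_*},\qquad H_2=\frac{b^{1-\nu}D^2}{256\epsilon_*}\le H_1.$$

*Easy class.* Use Lemma 1 with $B=D$. Then $r\le16\epsilon_*'\le16\epsilon_*/s$, so $16H_1r\le D^2$ and each stage has residual at most $r$. Taking $u=x^*$ in the first stage and $u=y$ in the second gives
$$E'\le\frac{D^2}{2H_1}+2r\le\frac{160\,\epsilon_*}s.$$

*Hard class.* A stage with parameter $H_2$ has residual at most $17b^{1+\nu}\epsilon_*$ in both settings.

- In setting (a), take $B=bD$. Then $r\le16b^{1+\nu}\epsilon_*$ and $16H_2r\le B^2$, so the residual is at most $r$.
- In setting (b), take $B=D$ as for the easy class. The residual is at most $16\epsilon_*/s+4H_2\sigma^2/n\le17b\epsilon_*$.

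If $b=\min\{R/D,2\sqrt d\}$, the second stage starts within distance $bD$ of $x^*$. Applying Lemma 1 to that stage alone gives
$$E\le\frac{b^2D^2}{2H_2}+17b^{1+\nu}\epsilon_*=145\,b^{1+\nu}\epsilon_*.$$
Otherwise $b=s^{1/(1-\nu)}$ and $H_1=H_2$. Applying the lemma to both stages gives
$$E\le\frac{D^2}{2H_1}+34b^{1+\nu}\epsilon_*\le162\,b^{1+\nu}\epsilon_*.\qquad∎$$
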